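# THE OPTIMAL BEST-ITERATE RATE OF THE EXTRAGRADIENT-LIKE METHOD WITH PREDICTOR WEIGHT BETWEEN 1/2 AND 1

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the extragradient-like method of Ceng–Yao and Wang–Gu for common solutions of a monotone Lipschitz variational inequality, nonexpansive fixed point problems and an equilibrium problem. Its predictor gives weight $\xi$ to a projected step and weight $1-\xi$ to the current point. For $1/2<\xi<1$ and the best possible step sizes, we prove that the smallest residual among the first $n$ iterates has worst-case order exactly $n^{-(2\xi-1)/(4\xi)}$. For each $n$, one problem in $\mathbb R^3$ gives the lower bound for all step sizes at once. The bound is attained by an exact line search and, in mean square, by Pareto random steps. With vanishing nonsummable viscosity weights, rules of these two kinds give strong and mean-square convergence, respectively, without the hypothesis on the iterates required in the earlier theorems. For $\xi\le1/2$ there is a problem on which all step sizes fail.

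2020 *Mathematics Subject Classification.* 47H09, 47J25, 65K15.

*Key words and phrases.* Extragradient-like method, variational inequality, nonexpansive mapping, lower bound, random step size.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $P_C$ is the nearest point projection onto it. We write $\operatorname{Fix}(T)$ for the fixed point set of a mapping $T$. For $A:C\to H$, the set $VI(C,A)$ consists of the points $x\in C$ with $\langle Ax,y-x\rangle\ge0$ for all $y\in C$. The generalized mixed equilibrium problem of Peng and Yao [11] asks for $x\in C$ with
$$\Theta(x,y)+\varphi(y)-\varphi(x)+\langle Fx,y-x\rangle\ge0,\quad\forall\,y\in C.$$
Its solution set is written $GMEP$. Given nonexpansive mappings $T_1,\dots,T_N$, we seek a point of
$$\Omega=\bigcap_{i=1}^N\operatorname{Fix}(T_i)\cap VI(C,A)\cap GMEP.$$

Kangtunyakarn and Suantai [7] combined the $T_i$ into the $S$-mapping $S_n=U_{n,N}$, where
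$$U_{n,0}=I,\qquad U_{n,j}=\alpha_1^{n,j}T_jU_{n,j-1}+\alpha_2^{n,j}U_{n,j-1}+\alpha_3^{n,j}I,$$
and the three weights are nonnegative with sum 1.

Nadezhkina and Takahashi [10] coupled the extragradient method of Korpelevich [8] with a nonexpansive mapping. In 2007, Ceng and Yao [4] relaxed the predictor to a convex combination and called the result the extragradient-like method; see also [3]. Wang and Gu [13] extended it to the scheme
$$
\begin{cases}
\Theta(u_n,y)+\varphi(y)-\varphi(u_n)+\langle Fx_n,y-u_n\rangle+\dfrac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0,\quad\forall\,y\in C,\\
y_n=(1-\xi_n)u_n+\xi_nP_C(u_n-\gamma_nAu_n),\\
x_{n+1}=\alpha_n\gamma f(y_n)+\beta_nx_n+((1-\beta_n)I-\alpha_nB)S_nP_C(u_n-\gamma_nAy_n).
\end{cases}\tag{1.1}
$$
Here $A$ is monotone and Lipschitz, $f$ is a contraction and $B$ is strongly positive. The intended limit is the unique $z\in\Omega$ with
$$\langle(B-\gamma f)z,w-z\rangle\ge0,\quad\forall\,w\in\Omega.\tag{1.2}$$
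Their result, which extends [4, Theorem 3.1], has the following form.

**Theorem 1.1** ([13, Theorem 3.1]). *Let $\xi_n\in[0,1]$ and $\sum\gamma_n<\infty$, and let the data and the other control sequences satisfy the conditions of [13]. Then $x_n,y_n,u_n\to z$ if and only if*
$$\{Au_n\}\text{ is bounded and }\liminf_{n\to\infty}\langle Au_n,y-u_n\rangle\ge0\text{ for all }y\in C.\tag{1.3}$$

Condition (1.3) assumes that the iterates solve the variational inequality asymptotically. This leads to two questions.

(I) For which predictor weights can other step sizes make (1.3) unnecessary?

(II) How fast is the method when the step sizes are chosen as well as possible?

We answer both for a constant weight $\xi_n=\xi<1$, under the standing assumptions of Section 2. The answer to (I) is $\xi>1/2$. For $1/2<\xi<1$, the smallest residual among $n$ iterates has optimal worst-case order
$$n^{-\kappa},\qquad\kappa=\frac{2\xi-1}{4\xi}.$$
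The lower bound covers steps of any length, even steps chosen with full knowledge of the problem. The exponent tends to $1/4$ as $\xi\uparrow1$, whereas a constant step gives $O(n^{-1/2})$ at $\xi=1$. Thus any fixed relaxation of the predictor loses more than half of the classical exponent.

The closest work on rates concerns the extragradient method without a fixed point step. Its constant-step rate $n^{-1/2}$ is tight; see [2]. Wu, Zheng, Cai and Luo [14] used Pareto step sizes to obtain the nearly optimal rate $n^{-2/3+\varepsilon}$ on unconstrained biaffine problems, and $n^{-1+\varepsilon}$ with unequal predictor and corrector steps. Random steps for gradient descent appear in [1]. So the use of Pareto steps is not new. In [14] they supply long steps, while ours are short and cancel an error caused by the constraint. Luo et al. [9] randomize the predictor, but under constraints they scale the predictor and corrector equally. Sulaver [12] found sharp thresholds for vanishing resolvent parameters in viscosity iterations, using a rotation followed by a projection onto a line. Our Theorem 4.1 also uses a rotation and a mapping onto a ray. Its new ingredient is a curved cone that neutralizes all step sizes simultaneously.

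## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence. For $x\in H$ and $y\in C$ we have
$$\langle x-P_Cx,y-P_Cx\rangle\le0,\qquad\|P_Cx-y\|^2\le\|x-y\|^2-\|x-P_Cx\|^2.\tag{2.1}$$
If $C$ is a cone with polar cone $C^\circ$, then $P_C$ is positively homogeneous, and
$$w=P_Cx\iff w\in C,\quad x-w\in C^\circ,\quad\langle x-w,w\rangle=0.\tag{2.2}$$

The standing assumptions of Sections 2 and 3 are as follows.

(S1) $A:C\to H$ is monotone and $k$-Lipschitz, each $T_i:C\to C$ is nonexpansive, and $\Omega\ne\emptyset$. The mapping $F:H\to H$ satisfies $\langle Fx-Fy,x-y\rangle\ge\alpha\|Fx-Fy\|^2$ with $\alpha>0$.

(S2) $f:C\to C$ is a contraction with constant $\theta\in(0,1)$. The operator $B$ is bounded and linear, $\langle Bx,x\rangle\ge\overline\gamma\|x\|^2$, and $0<\gamma<\overline\gamma/\theta$.

(S3) $\Theta:C\times C\to\mathbb R$ vanishes on the diagonal and satisfies $\Theta(x,y)+\Theta(y,x)\le0$. It is weakly upper semicontinuous in its first variable. The functions $\Theta(x,\cdot)$ and $\varphi:C\to\mathbb R$ are convex and lower semicontinuous. For each $x\in H$ and $r>0$ there is $y\in C$ such that
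$$\Theta(w,y)+\varphi(y)-\varphi(w)+r^{-1}\langle y-w,w-x\rangle<0$$
for all $w\in C$ outside some bounded set.

(S4) $\alpha_n\in[0,1]$. For some $\eta\in(0,1/2]$, the numbers $\beta_n$, $r_n/(2\alpha)$ and $\alpha_1^{n,j}$ $(j<N)$ lie in $[\eta,1-\eta]$, and $\alpha_1^{n,N}\ge\eta$.

The assumptions on the data follow [13], with three adjustments. We let $T_i$ map $C$ into itself and define $F$ on $H$, so that (1.1) makes sense for every $x_1\in H$. We also take $\varphi$ finite, as in the next lemma. The set $\Omega$ is closed and convex. The mapping $M=B-\gamma f$ is Lipschitz and strongly monotone with modulus $\sigma=\overline\gamma-\gamma\theta$, so (1.2) has a unique solution.

**Lemma 2.1** (see [5] and [13, Lemma 2.1]). *Under (S3), for $x\in H$ and $r>0$ there is exactly one $w=T_r^{(\Theta,\varphi)}x\in C$ with*
$$\Theta(w,y)+\varphi(y)-\varphi(w)+r^{-1}\langle y-w,w-x\rangle\ge0,\quad\forall\,y\in C.$$
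*The mapping $T_r^{(\Theta,\varphi)}$ is firmly nonexpansive.*

Put $J_r=T_r^{(\Theta,\varphi)}(I-rF)$. Then $u_n=J_{r_n}x_n$, $\operatorname{Fix}(J_r)=GMEP$, and $J_r$ is nonexpansive for $r\le2\alpha$. The *residual* of $u\in C$ is
$$R(u)=\Big(\|u-P_C(u-Au)\|^2+\|u-J_\alpha u\|^2+\sum_{i=1}^N\|u-T_iu\|^2\Big)^{1/2}.$$
It vanishes exactly on $\Omega$. The following facts are standard; for projections, (ii) goes back to [6].

**Lemma 2.2.**

(i) *If $p\in GMEP$, then $\|J_rx-p\|^2\le\|x-p\|^2-(1-\frac r{2\alpha})\|x-J_rx\|^2$.*

(ii) *Let $d(r)=x-J_rx$ with $x\in H$, or $d(r)=u-P_C(u-rAu)$ with $u\in C$. Then $\|d(r)\|$ is nondecreasing and $\|d(r)\|/r$ is nonincreasing in $r>0$.*

(iii) *If $u_j\in C$, $u_j\rightharpoonup u$ and $R(u_j)\to0$, then $u\in\Omega$.*

*Proof.* (i) Put $\Delta=Fx-Fp$ and $d=x-J_rx$. Firm nonexpansiveness gives
$$\|J_rx-p\|^2\le\|x-p-r\Delta\|^2-\|d-r\Delta\|^2\le\|x-p\|^2-\|d\|^2-2r\alpha\|\Delta\|^2+2r\|\Delta\|\|d\|.$$
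Now maximize over $\|\Delta\|$.

(ii) Adding the defining inequalities for $r$ and $s$ gives $\langle d(r)-d(s),d(r)/r-d(s)/s\rangle\le0$. Hence
$$(\|d(r)\|-\|d(s)\|)(\|d(r)\|/r-\|d(s)\|/s)\le0,$$
which implies both claims.

(iii) The demiclosedness principle applies to $J_\alpha$ and to each $T_i$. For $v\in C$, (2.1) and the boundedness of $\{Au_j\}$ give $\liminf\langle Au_j,v-u_j\rangle\ge0$. By monotonicity $\langle Av,v-u\rangle\ge0$, and Minty's lemma gives $u\in VI(C,A)$. □

The next lemma is a quantitative form of the identity $\operatorname{Fix}(S_n)=\bigcap_i\operatorname{Fix}(T_i)$ of [7].

**Lemma 2.3.** *Let $x\in C$, $p\in\Omega$ and $D=\|x-p\|^2-\|S_nx-p\|^2$. Then $D\ge0$ and*
$$\|x-T_jx\|\le\|x-S_nx\|+K\sqrt D,\qquad1\le j\le N,$$
*where $K$ depends only on $\eta$ and $N$.*

*Proof.* Put $v_j=U_{n,j}x$, $D_j=\|x-p\|^2-\|v_j-p\|^2$ and
$$V_j=\alpha_1^{n,j}\|T_jv_{j-1}-v_j\|^2+\alpha_2^{n,j}\|v_{j-1}-v_j\|^2+\alpha_3^{n,j}\|x-v_j\|^2.$$
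The variance identity for a convex combination gives $D_j\ge(\alpha_1^{n,j}+\alpha_2^{n,j})D_{j-1}+V_j$, and $D_0=0$. Hence $D_j\ge0$ and $V_j\le\eta^{-N}D$. In particular $\|T_jv_{j-1}-v_j\|\le K\sqrt D$.

For $j<N$, one of $\alpha_2^{n,j},\alpha_3^{n,j}$ is at least $\eta/2$. So $v_j$ lies within $K\sqrt D$ of $v_{j-1}$ or of $x$. By induction, with a larger $K$, we get $\|v_j-x\|\le K\sqrt D$ for $j<N$. Finally, use
$$\|x-T_jx\|\le\|x-v_j\|+\|v_j-T_jv_{j-1}\|+\|v_{j-1}-x\|.\qquad\square$$

## 3. Strong convergence theorems

For $u\in C$, $\xi\in[0,1]$ and $s\ge0$, define
$$d_u(s)=u-P_C(u-sAu),\qquad G_{u,\xi}(s)=2(1-\xi)s\langle Au,d_u(s)\rangle-(1-k^2s^2)\|d_u(s)\|^2.$$
This function bounds the change in squared distance to a solution. It can be positive when $\xi<1$, but its main part telescopes when averaged against a Pareto law of index $1/\xi$.

**Lemma 3.1.**

(i) *Let $y=u-\xi d_u(s)$, $t=P_C(u-sAy)$ and $p\in VI(C,A)$. Then*
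$$\|t-p\|^2\le\|u-p\|^2+G_{u,\xi}(s).$$

(ii) *If $\xi>1/2$, $b>0$, $k^2b^2\le\xi-1/2$ and $0<\lambda\le1$, then*
$$\int_\lambda^1G_{u,\xi}\big(b(\lambda/\omega)^\xi\big)\,d\omega\le b^2\lambda^{2\xi}\|Au\|^2-\frac\lambda2\|d_u(b)\|^2.$$

*Proof.* (i) Write $d=d_u(s)$ and $w=u-d$. Monotonicity gives $\langle Ay,p-y\rangle\le0$. Hence, by (2.1),
$$
\begin{aligned}
\|t-p\|^2-\|u-p\|^2&\le-\|u-t\|^2+2s\langle Ay,y-t\rangle\\
&=-\|d\|^2-\|w-t\|^2+2(1-\xi)s\langle Ay,d\rangle+2\langle sAy-d,w-t\rangle.
\end{aligned}
$$
Monotonicity also gives $\langle Ay,d\rangle\le\langle Au,d\rangle$. By (2.1), $\langle sAu-d,w-t\rangle\le0$. So the last term is at most $2sk\|d\|\|w-t\|\le k^2s^2\|d\|^2+\|w-t\|^2$, which proves (i).

(ii) Let
$$\Phi(s)=s^2\|Au\|^2-\operatorname{dist}(u-sAu,C)^2=2s\langle Au,d_u(s)\rangle-\|d_u(s)\|^2.$$
The gradient of $\operatorname{dist}(\cdot,C)^2$ is $2(I-P_C)$, so $\Phi'(s)=2\langle Au,d_u(s)\rangle$. By (2.1), $s\langle Au,d_u(s)\rangle\ge\|d_u(s)\|^2$. Therefore
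$$\|d_u(s)\|^2\le\Phi(s)\le s^2\|Au\|^2.$$
Along $s=b(\lambda/\omega)^\xi$ we have
$$\frac d{d\omega}\big[\omega\Phi(s)\big]=\Phi(s)-\xi s\Phi'(s)=G_{u,\xi}(s)-k^2s^2\|d_u(s)\|^2.$$
For $\omega\in[\lambda,1]$, Lemma 2.2(ii) gives $\|d_u(s)\|\le\|d_u(b)\|$. Moreover $\int_\lambda^1s^2\,d\omega\le b^2\lambda/(2\xi-1)$. So the integral in (ii) is at most
$$\Phi(b\lambda^\xi)-\lambda\Phi(b)+\frac{k^2b^2\lambda}{2\xi-1}\|d_u(b)\|^2,$$
and the bounds on $\Phi$ finish the proof. □

Now let $1/2<\xi\le\xi_n\le1$, and fix $b\in(0,1]$ with $k^2b^2\le\xi-1/2$. We consider two rules for $\gamma_n$. All other control sequences are deterministic.

**(L) Line search.** Take $\gamma_n$ to be a global minimizer of the continuous function $G_{u_n,\xi_n}$ on $[0,b]$.

**(P) Pareto steps.** Fix numbers $\lambda_n\in[0,1]$, and let $\omega_n$ be independent and uniform on $(0,1)$. Take $\gamma_n=b(\lambda_n/\omega_n)^{\xi_n}$ if $\omega_n\ge\lambda_n$, and $\gamma_n=0$ otherwise.

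Rule (L) needs extra projections but no extra evaluations of $A$. Rule (P) needs neither. Under (L), the expectation signs below can be omitted.

**Theorem 3.2.** *Assume (S1)–(S4) and $1/2<\xi\le\xi_n\le1$. Let $x_1\in H$, and let the sequences be generated by (1.1).*

(a) *Fix $n$ and suppose that $\sum_{m=1}^n\alpha_m\le1$. Use (L), or use (P) with $\lambda_m=n^{-1/(2\xi)}$ for $m\le n$. Then, for every $p\in\Omega$,*
$$\frac1n\sum_{m=1}^n\mathbb E\,R(u_m)^2\le K\big(\|x_1-p\|^2+\|Ap\|^2+\|Mp\|^2\big)\,n^{-2\kappa},$$
*where $\kappa=(2\xi-1)/(4\xi)$ and $K$ depends only on $\eta,N,k,b$ and $\|B\|$.*

(b) *Suppose that $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Under (L), the sequences $x_n,y_n,u_n$ converge strongly to the solution $z$ of (1.2). Under (P) with $\lambda_n=\alpha_n^\tau$ and $1/(2\xi)<\tau<1$, they converge to $z$ in mean square.*

*Proof.* The letter $K$ denotes constants with the stated dependence. Fix $p\in\Omega$ and put
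$$t_n=P_C(u_n-\gamma_nAy_n),\qquad\bar x_n=\beta_nx_n+(1-\beta_n)S_nt_n,\qquad h_n=BS_nt_n-\gamma f(y_n).$$
Then $x_{n+1}=\bar x_n-\alpha_nh_n$. Each of these vectors is a continuous function of $(\gamma_1,\dots,\gamma_n)\in[0,b]^n$, so all expectations are finite. Define $Q_n\ge0$ and $W_n$ by
$$
\begin{aligned}
Q_n^2&=\|d_{u_n}(b)\|^2+\|x_n-u_n\|^2+\|x_n-S_nt_n\|^2+\big(\|t_n-p\|^2-\|S_nt_n-p\|^2\big),\\
W_n&=\|x_n-p\|^2+\|Ap\|^2+\|Mp\|^2.
\end{aligned}
$$

*Step 1. The quantity $Q_n$ controls the residual.* By Lemma 2.2(ii) and $kb\le1$,
$$\|y_n-u_n\|\le Q_n,\qquad\|t_n-u_n\|\le(1+kb)\|d_{u_n}(\gamma_n)\|\le2Q_n.$$
Thus $x_n,y_n,t_n,S_nt_n$ and $\bar x_n$ all lie within $2Q_n$ of $u_n$. The same lemma gives $\|d_{u_n}(1)\|\le Q_n/b$ and $\|x_n-J_\alpha x_n\|\le Q_n/\eta$. Lemma 2.3 gives $\|t_n-T_it_n\|\le KQ_n$. Since $I-J_\alpha$ and $I-T_i$ are 2-Lipschitz, and $\gamma\theta\le\|B\|$, we obtain
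$$R(u_n)\le KQ_n,\qquad\|h_n-Mu_n\|\le KQ_n.\tag{3.1}$$

*Step 2. A recursive inequality.* Let $\mathbb E_n$ denote expectation conditional on $\omega_1,\dots,\omega_{n-1}$. Under (P), Lemma 3.1(ii) and $G_{u,\xi}(0)=0$ give
$$\mathbb E_nG_{u_n,\xi_n}(\gamma_n)\le\lambda_n^{2\xi}\|Au_n\|^2-\frac{\lambda_n}2\|d_{u_n}(b)\|^2.\tag{3.2}$$
A minimum does not exceed a mean, so under (L) inequality (3.2) holds for every $\lambda_n\in[0,1]$. We therefore treat both rules together, with $\lambda_n$ as in the statement.

By Lemmas 2.2(i) and 3.1(i),
$$\|t_n-p\|^2\le\|x_n-p\|^2-\eta\|x_n-u_n\|^2+G_{u_n,\xi_n}(\gamma_n).$$
Combine this with (3.2) and the identity
$$\|\bar x_n-p\|^2=\beta_n\|x_n-p\|^2+(1-\beta_n)\|S_nt_n-p\|^2-\beta_n(1-\beta_n)\|x_n-S_nt_n\|^2.$$
The result is
$$\mathbb E_n\|\bar x_n-p\|^2\le\|x_n-p\|^2+\lambda_n^{2\xi}\|Au_n\|^2-\eta^2\lambda_n\mathbb E_nQ_n^2.$$
Since $p=J_{r_n}p=P_C(p-\gamma_nAp)$, we also have
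$$\|u_n-p\|\le\|x_n-p\|,\qquad\|y_n-p\|\le2\|x_n-p\|,\qquad\|t_n-p\|\le3\|x_n-p\|.\tag{3.3}$$
So the vectors $Au_n$, $Mu_n$, $h_n$ and $\bar x_n-p$ have norm at most $K\sqrt{W_n}$. It follows that
$$\mathbb EW_{n+1}\le\mathbb E\Big[W_n-2\alpha_n\langle h_n,\bar x_n-p\rangle+K(\alpha_n^2+\lambda_n^{2\xi})W_n-\eta^2\lambda_nQ_n^2\Big].\tag{3.4}$$

*Step 3. Proof of (a).* For $m\le n$, (3.4) gives
$$\mathbb EW_{m+1}\le\big(1+K(\alpha_m+1/n)\big)\mathbb EW_m-\eta^2n^{-1/(2\xi)}\mathbb EQ_m^2.$$
Hence $\mathbb EW_m\le e^{2K}W_1$. Summing over $m$, we get
$$\eta^2n^{-1/(2\xi)}\sum_{m=1}^n\mathbb EQ_m^2\le(1+2Ke^{2K})W_1.$$
Now use (3.1) and $2\kappa=1-1/(2\xi)$.

*Step 4. Proof of (b).* Take $p=z$ and $0<\varepsilon\le\sigma/3$. There is a constant $K_\varepsilon$ such that
$$-2\langle Mz,u-z\rangle\le\varepsilon+\varepsilon\|u-z\|^2+K_\varepsilon R(u)^2,\quad\forall\,u\in C.\tag{3.5}$$
Otherwise, choose $v_j\in C$ violating (3.5) with $K_\varepsilon=j$. Then $\{v_j\}$ is bounded and $R(v_j)\to0$. By Lemma 2.2(iii), a weak cluster point $v$ lies in $\Omega$. It satisfies $-2\langle Mz,v-z\rangle\ge\varepsilon$, contrary to (1.2).

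Step 1, the strong monotonicity of $M$, (3.5) and Young's inequality give
$$
\begin{aligned}
-2\langle h_n,\bar x_n-z\rangle&\le-2\langle Mu_n,u_n-z\rangle+KQ_n\sqrt{W_n}\\
&\le-2\sigma\|x_n-z\|^2-2\langle Mz,u_n-z\rangle+KQ_n\sqrt{W_n}\\
&\le-2\sigma\|x_n-z\|^2+\varepsilon(1+2W_n)+K'_\varepsilon Q_n^2,
\end{aligned}
$$
where $K'_\varepsilon$ is deterministic. Since $\tau<1<2\xi\tau$, all large $n$ satisfy
$$K'_\varepsilon\alpha_n\le\eta^2\lambda_n,\qquad K(\alpha_n^2+\lambda_n^{2\xi})\le\varepsilon\alpha_n.$$
Put $E_n=\mathbb E\|x_n-z\|^2$ and $c_0=1+3\|Az\|^2+3\|Mz\|^2$. For large $n$, (3.4) becomes
$$E_{n+1}\le(1-\sigma\alpha_n)E_n+\varepsilon c_0\alpha_n.$$
Because $\sum\alpha_n=\infty$, this gives $\limsup E_n\le\varepsilon c_0/\sigma$. Let $\varepsilon\to0$ and apply (3.3). □

With the line search, a single run gives both convergence and the rate.

**Corollary 3.3.** *Under the assumptions of Theorem 3.2, use (L) with $\alpha_n\le1/n$ and $\sum\alpha_n=\infty$. Then $x_n\to z$ and $\min_{m\le n}R(u_m)=O(n^{-\kappa})$.*

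*Proof.* By (b), $\{x_n\}$ converges to $z$ and so is bounded. Apply (a) to the indices $n<m\le2n$. □

## 4. Lower bound theorems

Take $\Theta=0$, $\varphi=0$, $F=0$, $B=I$, $\gamma=1$ and $f\equiv x_1\in C$. Take also $N=1$ and $\alpha_1^{n,1}=1$, so that $S_n=T_1=:T$. Then (1.1) becomes
$$
\begin{cases}
y_m=(1-\xi_m)x_m+\xi_mP_C(x_m-\gamma_mAx_m),\\
x_{m+1}=\alpha_mx_1+\beta_mx_m+(1-\alpha_m-\beta_m)TP_C(x_m-\gamma_mAy_m).
\end{cases}\tag{4.1}
$$
This is also a special case of the method of [4]. In this section the parameters are called *admissible* if $\alpha_m,\beta_m,\gamma_m\ge0$ and $\alpha_m+\beta_m\le1$. Condition (S4) is not imposed.

In $\mathbb R^3$, consider the data
$$x_1=e=(1,0,0),\qquad A(a_1,a_2,a_3)=(a_2,-a_1,0),\qquad Ta=\|a\|e.\tag{4.2}$$
The mapping $A$ is skew, hence monotone, and is 1-Lipschitz. The mapping $T$ is nonexpansive and maps every cone containing $e$ into itself.

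**Theorem 4.1.** *Let $1/2<\xi<1$ and $\kappa=(2\xi-1)/(4\xi)$. There is $c(\xi)>0$ with the following property. For every $n\ge1$ there is a closed convex cone $C\subset\mathbb R^3$ containing $e$ such that the data (4.2) have $\Omega=\{0\}$, and*
$$\|x_m\|\ge\tfrac12,\qquad R(x_m)\ge c(\xi)\,n^{-\kappa},\qquad1\le m\le n,$$
*for all admissible parameters and all $\xi_m\in[0,\xi]$ in (4.1).*

*Proof.* Put $q=1/\xi\in(1,2)$, $\varepsilon=(2n)^{-1/2}$ and $L=\varepsilon^{-(2-q)/q}$, so that $\varepsilon<1<L$. Let $\nu>0$ be small. Every smallness requirement on $\nu$ below depends on $q$ alone. On $[\varepsilon,L]$ define
$$\psi(s)=\nu\varepsilon^{2-q}s^q,\qquad\mu(s)=\psi(s)/s^2.$$
Then $0<\psi\le\psi(L)=\nu$ and $0<\mu\le\mu(\varepsilon)=\nu$. Also $s\psi'=q\psi$ and $s\mu'=-(2-q)\mu$.

*Step 1. Construction of the cone.* Define unit vectors $v(s)$ by
$$v_1=1-(q-1)\psi,\qquad v_2=\psi'=q\psi/s,\qquad v_3=(1-v_1^2-v_2^2)^{1/2}.$$
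For small $\nu$ we have $v_1>0$ and
$$v_3^2=\psi\big(2(q-1)-(q-1)^2\psi-q^2\mu\big)\ge(q-1)\psi.\tag{4.3}$$
Let $C$ be the closed convex cone generated by $e$ and the vectors $v(s)$, $\varepsilon\le s\le L$.

Put $\zeta(s)=e-sAe=(1,s,0)$. On $[\varepsilon,L]$,
$$\langle\zeta,v\rangle=1+\psi,\qquad\langle\zeta,v'\rangle=-(q-1)\psi'+s\psi''=0.$$
Hence $g=\zeta-(1+\psi)v$ is orthogonal to both $v$ and $v'$. For small $\nu$, its coordinates satisfy
$$g_1=-\psi\big(2-q-(q-1)\psi\big)<0,\qquad g_2=s\big(1-q(1+\psi)\mu\big)>0,\qquad g_3=-(1+\psi)v_3<0.$$

We claim that $\chi=g_2/|g_3|$ is increasing. Indeed, $\chi^2=\Gamma(\psi,\mu)/\mu$, where
$$\Gamma(\psi,\mu)=\frac{(1-q(1+\psi)\mu)^2}{(1+\psi)^2\big(2(q-1)-(q-1)^2\psi-q^2\mu\big)}$$
is smooth and positive near $(0,0)$. Therefore, for small $\nu$,
$$s\frac d{ds}\log\chi^2=(2-q)+q\psi\,\partial_\psi\log\Gamma-(2-q)\mu\,\partial_\mu\log\Gamma=2-q+O_q(\nu)>0.$$

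*Step 2. For every $s\ge\varepsilon$, the point $P_C\zeta(s)$ is a positive multiple of $v(\min\{s,L\})$.*

Write $\bar v=v/v_1=(1,X,Y)$. Then $X'>0$, because $v_2'>0$ and $v_1'<0$. Since $g$ is orthogonal to $\bar v'$, we have $Y'=\chi X'$. Thus, for $s,r\in[\varepsilon,L]$,
$$\langle g(s),\bar v(r)\rangle=|g_3(s)|\int_s^r\big(\chi(s)-\chi(\tau)\big)X'(\tau)\,d\tau\le0.$$
Also $\langle g(s),e\rangle=g_1(s)<0$. So $g(s)\in C^\circ$, and (2.2) gives
$$P_C\zeta(s)=(1+\psi(s))v(s),\qquad\varepsilon\le s\le L.\tag{4.4}$$

To treat $s>L$, put $g^*=(0,1,0)-v_2(L)v(L)$. This vector is orthogonal to $v(L)$, and $\langle g^*,e\rangle<0$. For $r\in[\varepsilon,L]$,
$$\frac{\langle g^*,\bar v'(r)\rangle}{X'(r)}\ge1-v_2(L)^2-v_2(L)v_3(L)\chi(L)=1-\frac{q\nu}{1+\nu}>0.$$
Hence $\langle g^*,\bar v(r)\rangle\le\langle g^*,\bar v(L)\rangle=0$, so $g^*\in C^\circ$. The claim now follows from (2.2) and the decomposition
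$$\zeta(s)=\big(1+\nu+(s-L)v_2(L)\big)v(L)+\big(g(L)+(s-L)g^*\big).$$

*Step 3. No step size reduces the norm appreciably.* For $s\ge0$ and $\xi'\in[0,\xi]$, put
$$y=(1-\xi')e+\xi'P_C\zeta(s),\qquad t=P_C(e-sAy).$$
By (2.2), every unit vector $a\in C$ satisfies $\|t\|\ge\langle t,a\rangle\ge\langle e-sAy,a\rangle$.

If $s<\varepsilon$, take $a=e$. Since $\|y-e\|\le s$ and $\langle Ae,e\rangle=0$, we get $\|t\|\ge1-s^2$.

If $s\ge\varepsilon$, take $a=v(r)$ with $r=\min\{s,L\}$. Step 2 and the skewness of $A$ give $\langle Ay,a\rangle=-(1-\xi')v_2(r)$. Since $(1-\xi)q=q-1$,
$$\|t\|\ge v_1(r)+(1-\xi')s\,v_2(r)\ge1-(q-1)\psi(r)+(1-\xi)q\psi(r)=1.$$
In both cases $\|t\|\ge1-\varepsilon^2$.

*Step 4. Conclusion.* The mapping $T$ preserves norms and has the ray through $e$ as its range. Hence $x_m=\rho_me$ with $\rho_1=1$. Positive homogeneity and Step 3 give
$$\rho_{m+1}\ge\min\{1,(1-\varepsilon^2)\rho_m\}.$$
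So $\rho_m\ge(1-\frac1{2n})^{m-1}\ge\frac12$ for $m\le n$.

Apply (4.3) and (4.4) at $s=1$, and note that $\kappa=(2-q)/4$. For every $\rho\ge0$ we obtain
$$R(\rho e)=\rho\|e-P_C\zeta(1)\|\ge\rho\,v_3(1)\ge\rho\sqrt{(q-1)\nu}\,(2n)^{-\kappa}.$$
This proves the residual bound. Since $\operatorname{Fix}(T)=\{\rho e:\rho\ge0\}$, it also shows that $\Omega=\{0\}$. □

Theorems 3.2 and 4.1 together answer question (II).

**Corollary 4.2.** *Let $\xi_m=\xi\in(1/2,1)$. Consider all problems $(H,C,A,T,x_1)$ in which $A$ is monotone and 1-Lipschitz, $T:C\to C$ is nonexpansive, and some $p\in\Omega$ satisfies $\|x_1-p\|\le1$ and $\|Ap\|\le1$. For the iteration (4.1),*
$$c(\xi)\,n^{-\frac{2\xi-1}{4\xi}}\le\sup_{\text{problems}}\ \inf_{\text{admissible parameters}}\ \min_{m\le n}R(x_m)\le K(\xi)\,n^{-\frac{2\xi-1}{4\xi}}.$$

*Proof.* The lower bound is Theorem 4.1. For the upper bound, apply Theorem 3.2(a) with rule (L), $b=\sqrt{\xi-1/2}$, $\alpha_m=1/(2n)$ and $\beta_m=1/2$. □

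The cone in Theorem 4.1 depends on $n$. In infinite dimensions, one problem serves for all $n$ at the cost of a logarithm.

**Corollary 4.3.** *For $1/2<\xi<1$ there are $c>0$ and a problem in $\ell^2$, with $A$ monotone and 1-Lipschitz, $T$ nonexpansive and $\Omega=\{0\}$, such that*
$$R(x_n)\ge\frac{c\,n^{-\kappa}}{\log(n+1)}$$
*for all $n\ge1$, all admissible parameters and all $\xi_m\in[0,\xi]$.*

*Proof.* Take the Hilbert direct sum over $j\ge1$ of the problems of Theorem 4.1 with horizons $2^j$, and put $x_1=(e/j)_{j\ge1}$. The iteration acts blockwise. By homogeneity, block $j$ has residual at least $c(\xi)2^{-j\kappa}/j$ whenever $n\le2^j$. Choose the least such $j$. □

The last theorem completes the answer to question (I). It also shows why the step sizes of Section 3 must be irregular: part (b) covers every nonincreasing sequence in $[0,1]$.

**Theorem 4.4.** *Consider (4.1) with admissible parameters.*

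(a) *For the data (4.2) with $C=\mathbb R^3$ we have $\Omega=\{0\}$. If all $\xi_m\in[0,1/2]$, then $\|x_m\|\ge1$ for every $m$.*

(b) *Let $0\le\xi<1$, $\Lambda\ge1$ and $0<\delta\le1$. There is a problem in $\mathbb R^3$, with $A$ monotone and 1-Lipschitz, $T$ nonexpansive and $\Omega=\{0\}$, for which $\|x_m\|\ge1/2$ for every $m$ whenever*
$$0\le\xi_m\le\xi,\qquad\alpha_m+\beta_m\le1-\delta,\qquad\gamma_m\le1,\qquad\gamma_{m+1}\le\Lambda\gamma_m\qquad(m\ge1).$$

*Proof.* (a) The set $VI(C,A)$ is the third coordinate axis, so $\Omega=\{0\}$. In the notation of Step 3 above, $t=(1-\xi's^2,s,0)$. For $\xi'\le1/2$,
$$\|t\|^2=1+(1-2\xi')s^2+\xi'^2s^4\ge1.$$
Conclude as in Step 4.

(b) Put $\nu=(1-\xi)\delta/(2\Lambda)$ and $x_1=e$. Define
$$C=\{a:a_2\le0\},\qquad Aa=\tfrac12(a_2+\nu a_3,\,-a_1,\,-\nu a_1),\qquad Ta=(a_1,-|a_3|,0).$$
Then $A$ is skew with norm at most 1, and $T$ is nonexpansive with $\operatorname{Fix}(T)=\mathbb Re$. At a point of $VI(C,A)$ the third coordinate of $Aa$ must vanish. Hence $\Omega=\{0\}$.

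The iterates have the form $x_m=(\rho_m,-l_m,0)$ with $l_m\ge0$. Put $s_m=\gamma_m/2$ and suppose that $\rho_m>0$. The projection $P_C$ changes only the second coordinate, so
$$(y_m)_1\ge\rho_m,\qquad(y_m)_2\le-(1-\xi)l_m,\qquad(y_m)_3=\xi_m\nu s_m\rho_m.$$
Therefore $t_m=P_C(x_m-\gamma_mAy_m)$ satisfies
$$(t_m)_1\ge\rho_m+s_m\big((1-\xi)l_m-\nu^2s_m\rho_m\big)\ge\rho_m/2,\qquad(t_m)_3\ge\nu s_m\rho_m.\tag{4.5}$$
It follows that $l_{m+1}\ge\delta\nu s_m\rho_m$. Moreover, $\rho_{m+1}$ is a convex combination of $1$, $\rho_m$ and $(t_m)_1$.

We show by induction that $\rho_m\ge1/2$. We have $\rho_1=1$. Suppose that $\rho_1,\dots,\rho_m\ge1/2$. If $\rho_m\ge1$, then $(t_m)_1\ge1/2$ by (4.5). Otherwise $m\ge2$ and $\rho_m\le2\rho_{m-1}$, so
$$(1-\xi)l_m\ge(1-\xi)\delta\nu s_{m-1}\rho_{m-1}\ge\nu^2s_m\rho_m.$$
Then (4.5) gives $(t_m)_1\ge\rho_m$. In both cases $\rho_{m+1}\ge1/2$. □

**Remark 4.1.** These results compare with [4, Theorem 3.1] and [13, Theorem 3.1] as follows.

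(i) Under (S1)–(S4) and $\inf\xi_n>1/2$, Theorem 3.2 removes condition (1.3) by changing the step sizes. It also needs no condition on the increments of $r_n$ or of the weights of $S_n$. By Theorem 4.4(a), the threshold $1/2$ cannot be lowered.

(ii) If $\xi_n=1$ and $\gamma_n=b$, then $G_{u_n,1}(b)\le-\frac12\|d_{u_n}(b)\|^2$. The proof of Theorem 3.2(a) then gives the classical order $n^{-1/2}$. By Corollary 4.2, the optimal exponent is therefore discontinuous at $\xi=1$.

**Remark 4.2.** The lower bounds use the nonexpansive mapping $T$, and we do not claim them for $T=I$. The upper bounds count iterations and concern the best iterate, not the last. For $1/2<\xi<1$, we do not settle whether a deterministic step sequence, fixed in advance, can replace rules (L) and (P).

## References

[1] J. M. Altschuler and P. A. Parrilo, *Acceleration by random stepsizes: hedging, equalization, and the arcsine stepsize schedule*, preprint, 2024.

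[2] Y. Cai, A. Oikonomou and W. Zheng, *Tight last-iterate convergence of the extragradient and the optimistic gradient descent-ascent algorithm for constrained monotone variational inequalities*, arXiv:2204.09228, 2022.

[3] L. C. Ceng, Q. H. Ansari, N. C. Wong and J. C. Yao, *An extragradient-like approximation method for variational inequalities and fixed point problems*, Fixed Point Theory Appl. **2011** (2011), Article 22.

[4] L. C. Ceng and J. C. Yao, *An extragradient-like approximation method for variational inequality problems and fixed point problems*, Appl. Math. Comput. **190** (2007), 205–215.

[5] L. C. Ceng and J. C. Yao, *A hybrid iterative scheme for mixed equilibrium problems and fixed point problems*, J. Comput. Appl. Math. **214** (2008), 186–201.

[6] E. M. Gafni and D. P. Bertsekas, *Two-metric projection methods for constrained optimization*, SIAM J. Control Optim. **22** (1984), 936–964.

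[7] A. Kangtunyakarn and S. Suantai, *Hybrid iterative scheme for generalized equilibrium problems and fixed point problems of finite family of nonexpansive mappings*, Nonlinear Anal. Hybrid Syst. **3** (2009), 296–309.

[8] G. M. Korpelevich, *An extragradient method for finding saddle points and for other problems*, Èkonom. i Mat. Metody **12** (1976), 747–756.

[9] Z. Luo, M. B. Sahin, A. Upadhyay, B. Sharif and A. Hashemi, *RAMPAGE: RAndomized Mid-Point for debiAsed Gradient Extrapolation*, arXiv:2603.22155, 2026.

[10] N. Nadezhkina and W. Takahashi, *Weak convergence theorem by an extragradient method for nonexpansive mappings and monotone mappings*, J. Optim. Theory Appl. **128** (2006), 191–201.

[11] J. W. Peng and J. C. Yao, *A new hybrid-extragradient method for generalized mixed equilibrium problems, fixed point problems and variational inequality problems*, Taiwanese J. Math. **12** (2008), 1401–1432.

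[12] E. Sulaver, *Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations*, arXiv:2612.09454, 2026.

[13] Y. Q. Wang and F. Gu, *An extragradient-like method for generalized mixed equilibrium problems and fixed point problems*, J. Nonlinear Convex Anal. **15** (2014), 733–752.

[14] Y. Wu, W. Zheng, Y. Cai and H. Luo, *Accelerating min-max optimization via power-law stepsizes*, arXiv:2606.01764, 2026.
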